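# Federated Learning with Compression that Commutes with Averaging: Rigidity and Sharp Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddadpour, Kamani, Mokhtari and Mahdavi combine local steps with unbiased compression of variance $q$. For heterogeneous clients they assume that compression nearly commutes with averaging, and their round bounds carry a factor $q+1$ that does not shrink with the number of clients. We show that this loss comes from the assumption. First, every compressor satisfying it is, up to bounded noise, a random linear sketch shared by all clients. For scale-free compressors the noise is zero. Second, in high dimension, no shared sketch reduces worst-case communication by more than a constant factor. The sketches may be dense and adaptive, the server may decode arbitrarily, and the clients may take any number of local steps in the span of the vectors they hold. The bounds are tight for nonconvex, Polyak–Łojasiewicz, strongly convex and convex objectives. Earlier lower bounds of this order were proved for one particular sparsifier.

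## 1 Introduction

A federated method can save communication by working longer between rounds or by shortening its messages. Haddadpour et al. [1] do both. For $m$ identical clients, their bounds depend on the compression variance through $q/m$. For heterogeneous clients they propose `FedCOMGATE` and state bounds proportional to $q+1$. Typical compressors shorten a message by a factor of about $q+1$, so these bounds promise no net saving.

The heterogeneous analysis rests on an additional condition [1, Assumption 5], which compares the average of the compressed vectors with the compression of their average. The authors suggest that a direct analysis for strongly convex objectives might reach the rate $\tilde O(\kappa+\kappa q/m+q)$ of DIANA [7].

Known lower bounds [2, 3] show that *some* compressor forces the factor $q+1$. They leave open whether a well-designed one avoids it. The question has practical weight, because compressors that commute with averaging fit all-reduce and secure aggregation. FetchSGD [8], PowerSGD [9] and CORE [10] all use them.

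| Reference | Compressor | Nonconvex | PL | Strongly convex | Convex |
|---|---|---|---|---|---|
| Upper bounds stated in [1] | Assumptions 1 and 2 below | $\frac{q+1}{\epsilon}$ | $(q+1)\kappa\log\frac1\epsilon$ | $(q+1)\kappa\log\frac1\epsilon$ | $\frac{q+1}{\epsilon}\log\frac1\epsilon$ |
| Lower bounds [2, 3] | One sparsifier | $\frac{q+1}{\epsilon}$ | – | $(q+1)\sqrt\kappa\log\frac1\epsilon$ | $\frac{q+1}{\sqrt\epsilon}$ |
| **Lower bounds, Corollary 5.2** | **Every shared sketch** | $\frac dk\frac1\epsilon$ | $\frac dk\kappa\log\frac1\epsilon$ | $\frac dk\sqrt\kappa\log\frac1\epsilon$ | $\frac dk\frac1{\sqrt\epsilon}$ |

*Table 1. Rounds in the heterogeneous setting. Here $d$ is the dimension and $k$ is the rank of the sketch. For the standard sketches, $d/k\asymp q+1$.*

**Contributions.**

- *Rigidity.* A scale-free compressor satisfies the condition of [1] if and only if it is a shared linear sketch (Theorem 3.1).
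- *Lower bounds for every sketch.* The total rank of the sketches must be at least of the order of $d$ times the iteration count of the best uncompressed first-order method (Theorem 5.1). This holds for any number of clients and local steps.
- *Consequences for [1].* For each standard sketch, the nonconvex and PL round bounds are optimal. The convex and strongly convex bounds can be improved by acceleration and no further. The DIANA rate is unattainable in general.

## 2 Problem Setup

There are $m\ge2$ clients and a server. They minimize
$$f(w)=\frac1m\sum_{j=1}^m f_j(w),\qquad w\in\mathbb R^d,$$
where every $f_j$ is $L$-smooth. Gradients are exact, so our lower bounds also apply under any bound on gradient variance. Write $f^*=\inf f$ and $\kappa=L/\mu$. We consider four classes.

- **Nonconvex:** $f(0)-f^*\le\Delta$.
- **PL:** $f(0)-f^*\le\Delta$, and $\|\nabla f\|^2\ge2\mu(f-f^*)$ everywhere.
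- **Strongly convex:** $f(0)-f^*\le\Delta$, and every $f_j$ is $\mu$-strongly convex.
- **Convex:** every $f_j$ is convex, and $f$ has a minimizer of norm at most $D$.

An output $\hat w$ is *$\epsilon$-accurate* if $\|\nabla f(\hat w)\|^2\le\epsilon$ in the first class, and if $f(\hat w)-f^*\le\epsilon$ in the others. We assume that the relevant ratios exceed a large absolute constant. These are $L\Delta/\epsilon$ in the first class, $\kappa$ and $\Delta/\epsilon$ in the next two, and $LD^2/\epsilon$ in the last.

## 3 Compression that Commutes with Averaging

Client $j$ applies a random map $Q_j$. The maps may be correlated across clients and are drawn afresh in each round. Let $Q$ denote the compressor applied to an average. The following are Assumptions 2 and 5 of [1].

**Assumption 1.** Each of $Q,Q_1,\dots,Q_m$ is unbiased and has variance at most $q\|x\|^2$ on input $x$.

**Assumption 2.** There is $G_q<\infty$ such that, for all $x_1,\dots,x_m$,
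$$\mathbb E\Big\|\frac1m\sum_jQ_j(x_j)\Big\|^2-\mathbb E\Big\|Q\Big(\frac1m\sum_jx_j\Big)\Big\|^2\le G_q .$$

We read Assumption 2 as a property of the compression scheme, valid for all inputs. Call a scheme *scale-free* if $(Q_j(2x_j))_j$ and $(2Q_j(x_j))_j$ always have the same joint law. Random sparsification, QSGD and linear sketches are scale-free.

**Theorem 3.1.** *Let $m\ge3$ and suppose Assumptions 1 and 2 hold. There is a random matrix $S$ with $\mathbb ES=I$ and $\mathbb E\|Sx-x\|^2\le q\|x\|^2$ such that*
$$\mathbb E\|Q_j(x)-Sx\|^2\le36m^2G_q\qquad\text{for all } j \text{ and } x.$$

- ***Scale-free schemes:*** *$Q_j(x)=Sx$ almost surely, for all $j$ and $x$.*
- ***Independent schemes:*** *if $Q_1$ and $Q_2$ are independent, then $S=I$.*

Conversely, a shared sketch satisfies Assumption 2 with $G_q=0$.

**Remark 1.** Huang, Li and Li [5] observed that a form of Assumption 2 fails for random sparsification and dithering. Theorem 3.1 shows that the identity is the only independent scale-free scheme that satisfies it.

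## 4 Local Methods with a Shared Sketch

Theorem 3.1 leads to the following class of methods. Each client keeps a list of vectors, initially empty. Its *record* consists of the inner products among these vectors and the function values at the points it has queried. The server's *history* consists of a random seed and everything it has received. All decision rules are measurable.

> **Algorithm 1: a general sketched method $(R,\tau)$**
>
> For $r=1,\dots,R$:
>
> 1. From its history, the server chooses a matrix $S^{(r)}$ with $d$ columns and some vectors to broadcast. These vectors are appended to every list.
> 2. Up to $\tau$ times, client $j$ forms a linear combination $w$ of its list and appends $\nabla f_j(w)$. The coefficients may depend on its record and on the server's history.
> 3. The server receives every record, and $S^{(r)}z$ for every vector $z$ in every list.
>
> The output $\hat w$ is any function of the server's history.

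The numbers $R$ and $\tau$ are arbitrary and may depend on $d$. The *cost* of a run is
$$K=\sum_{r=1}^R\operatorname{rank}S^{(r)}.$$
This charges for one sketched vector per round. All further sketched vectors and all records are free.

`FedCOMGATE` with a shared sketch is such a method. Its tracking vectors are functions of the compressed messages, so the server can broadcast them along with the model. This takes $m+1$ vectors per round. The class also allows error feedback, local momentum, local conjugate gradients, the nonlinear decoding of FetchSGD and the adaptive projections of PowerSGD. It excludes coordinatewise nonlinear operations at the clients.

**Comparison with [2, 3].** Those proofs count nonzero coordinates, and their sparsifier usually erases the newest one. A dense sketch makes every coordinate nonzero in one round. It also conveys a noisy version of each new direction, which another client might amplify or denoise through local steps. Our instances are built to prevent this.

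## 5 Lower Bound Analysis

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Fix one of the four classes, its parameters and $\epsilon$. There are $\nu>0$ and $d_0$, independent of $m$, $R$ and $\tau$, such that the following holds for all $d\ge d_0$.*

*Suppose a sketched method broadcasts at most $\nu d$ vectors in total, and is $\epsilon$-accurate with probability at least $1/2$ on every instance. Then $\mathbb EK\ge c\,d\,N_\epsilon$ on some instance, where:*

- ***Nonconvex:*** $N_\epsilon=L\Delta/\epsilon$.
- ***PL:*** $N_\epsilon=\kappa\log(\Delta/\epsilon)$.
- ***Strongly convex:*** $N_\epsilon=\sqrt\kappa\log(\Delta/\epsilon)$.
- ***Convex:*** $N_\epsilon=\sqrt{LD^2/\epsilon}$.

*In the last two cases the instance is quadratic.*

Uncompressed gradient descent, accelerated in the last two cases, costs $O(dN_\epsilon)$. So all four bounds are tight.

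**Remark 2.** Some limit on broadcasts is necessary because records are free. After $d$ broadcasts, a record can contain an entire Hessian. For a method with $m+1$ broadcasts per round, the limit is harmless once the rank exceeds a number that does not depend on $d$.

**Corollary 5.2.** *Let $m\ge3$ and $d\ge d_0$. Take any scale-free scheme satisfying Assumptions 1 and 2, with sketch $S$. Suppose $\mathbb E\operatorname{rank}S\le k$, where $k\ge c(m+1)N_\epsilon/\nu$. A sketched method that uses this scheme and at most $m+1$ broadcasts per round needs*
$$R\ge c\,\frac dk\,N_\epsilon$$
*rounds to be $\epsilon$-accurate with probability $1/2$. Conversely, $O((q+1)N_\epsilon)$ rounds suffice.*

Shared random-$k$ sparsification, Gaussian sketches, random orthogonal projections and CountSketch with $k$ buckets all have $q+1\le3d/k$. For each of them the optimal number of rounds is therefore $\Theta((q+1)N_\epsilon)$.

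**Remark 3.** Take strongly convex objectives with $q=m=\kappa$. Each of these sketches needs $\Omega(\kappa^{3/2}\log\frac\Delta\epsilon)$ rounds, whereas DIANA needs $\tilde O(\kappa)$. The improvement suggested in [1] thus cannot hold under Assumption 2, for `FedCOMGATE` or for any other method covered by the corollary.

**Remark 4.** Stich [6] raised the trade-off between linear and other compressors on heterogeneous data. For strongly convex objectives, independent compressors can save a factor of order $\sqrt{\min\{m,\kappa\}}$ in total communication [4]. By Theorem 5.1, sharing one sketch forfeits this entire saving in the worst case.

## 6 Conclusion

For scale-free compressors, the averaging condition of [1] means that all clients use one linear sketch. On heterogeneous smooth problems, no choice of that sketch and no number of local steps lowers the order of the worst-case communication. Savings require something more, such as client-specific compression or spectral decay [10]. We leave open sketches whose rank is below the threshold of Corollary 5.2, and the optimal value of $\tau$ with noisy gradients.

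# Appendix

Appendix A credits related work, and Appendix B collects common tools. Appendix C proves Theorem 3.1. Appendices D and E construct the two hard instances. Appendix F deduces Theorem 5.1 and Corollary 5.2.

## A Additional Related Work

**Sketched communication.** Song et al. [20] analyze sketched federated gradient methods, with guarantees on total communication that match the uncompressed ones. CORE [10] improves on these when the Hessian spectrum decays. Our results show that an additional assumption is needed for such an improvement.

**Oracle lower bounds.** Splitting a chain between two machines is due to Arjevani and Shamir [13]. Revealing a random matrix one query at a time is standard for matrix–vector bounds [14, 15]. In particular, [15] proves an $\Omega(\sqrt\kappa\log\frac1\epsilon)$ bound for uncompressed products and a hidden Haar theorem. Our nonconvex instance borrows randomly rotated chains from [16] and geometrically shrinking links from [17].

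Recent gradient-free lower bounds [18, 19] also study adaptive scalar measurements. Those models charge for every scalar and have no parties computing with exact gradients. They do allow a new query point for every scalar, so they are not directly comparable with ours.

## B Some Definitions and Notation

Write $P_\Sigma$ for the orthogonal projection onto a subspace $\Sigma$. Matrix norms are operator norms. Set $\theta=2^{-19}$, and always take $\nu\le\theta/10$. "With high probability" means with probability tending to one as $d\to\infty$, uniformly over methods.

In Appendices D and E we fix the seed, so the method is deterministic. There are two types of clients. Type $j\in\{1,2\}$ holds a random function $F_j$, and the objective is $F=(F_1+F_2)/2$.

Replace each sketch of rank $k$ by $k$ successive *probes*, which form a basis of its row space. A probe $v$ reveals $\langle v,z\rangle$ for every $z$ currently in a list. A *move* is a probe or the broadcast of one vector. Cut the run into *epochs* after every $\lfloor\theta d\rfloor$ probes. A method is *$N$-limited* if it always broadcasts at most $\nu d$ vectors and has cost below $N\lfloor\theta d\rfloor$. Such a method has at most $N$ epochs.

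We use two standard facts.

- If a law is invariant under a compact group, conditioning on an invariant statistic preserves the invariance.
- If $z$ is uniform on the unit sphere of a subspace of dimension at least $d/2$, then
$$\mathbb Ee^{\langle y,z\rangle}\le e^{\|y\|^2/d}\qquad\text{for every }y.\tag{1}$$

**Lemma B.1.** *Let the rows $g_t$ of an $a\times b$ matrix $G$ be adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[e^{\langle y,g_t\rangle}\mid\mathcal F_{t-1}]\le e^{\|y\|^2/d}$ for all $y$. If $a+b\le\lambda d$, then $\|G\|\le8\sqrt\lambda$ with probability at least $1-e^{-\lambda d}$.*

*Proof.* For fixed unit vectors $x,y$, successive conditioning gives $\mathbb Ee^{u\,x^\top Gy}\le e^{u^2/d}$. Hence $\Pr(x^\top Gy>4\sqrt\lambda)\le e^{-4\lambda d}$. The norm of $G$ is at most twice the maximum of $x^\top Gy$ over $\frac14$-nets of the two spheres. There are such nets of sizes at most $9^a$ and $9^b$. A union bound finishes the proof. ∎

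When we apply the lemma, unused rows and columns are filled with zeros.

## C Results for the Compression Scheme

*Proof of Theorem 3.1.* Write $|X|=(\mathbb E\|X\|^2)^{1/2}$. By Assumption 1, every compressor maps $0$ to $0$. So Assumption 2 gives
$$\Big|\sum_jQ_j(x_j)\Big|\le\Gamma:=m\sqrt{G_q}\qquad\text{whenever }\sum_jx_j=0.\tag{2}$$

For distinct $i,j,l$, compare both $Q_i(x)$ and $Q_j(x)$ with $-Q_l(-x)$. This gives $|Q_i(x)-Q_j(x)|\le2\Gamma$. Comparing with $-Q_3(-x-y)$ gives $|Q_1(x)+Q_2(y)-Q_1(x+y)|\le2\Gamma$. Therefore
$$|Q_1(x)+Q_1(y)-Q_1(x+y)|\le4\Gamma.\tag{3}$$

We now apply Hyers' argument [12] in $L^2$. By (3), consecutive terms of the sequence $2^{-n}Q_1(2^nx)$ differ by at most $2^{-n-1}\cdot4\Gamma$. The sequence therefore has a limit $A(x)$, and $|A(x)-Q_1(x)|\le4\Gamma$.

Rescaling (3) shows that $A$ is additive. Assumption 1 passes to the limit, so $\mathbb EA(x)=x$ and $|A(x)-x|\le\sqrt q\|x\|$. Thus $A$ is continuous, hence linear, and $A(x)=Sx$ for a random matrix $S$. The triangle inequality gives $|Q_j(x)-Sx|\le6\Gamma$.

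If the scheme is scale-free, apply (2) to the inputs $2^nx_j$ and let $n\to\infty$. This shows that (2) holds with $\Gamma=0$.

Finally, $Sx$ is the limit of both $2^{-n}Q_1(2^nx)$ and $2^{-n}Q_2(2^nx)$. If $Q_1$ and $Q_2$ are independent, then $Sx$ is independent of itself, so it equals its mean $x$. ∎

## D Results for the Strongly Convex and Convex Settings

Let $\kappa\ge9$ and fix a unit vector $b$. Fix a diagonal sign matrix of trace $0$ or $1$, and let $U_1,U_2$ be independent Haar conjugates of it. Thus $U_j=U_j^\top$ and $U_j^2=I$. Define
$$F_j(w)=\frac12w^\top\Big(\frac{\kappa+1}2I-\frac{\kappa-1}2U_j\Big)w-\sqrt\kappa\,\langle b,w\rangle .$$
Each Hessian has eigenvalues $1$ and $\kappa$. Put
$$e_0=b,\qquad e_1=U_1b,\quad e_2=U_2U_1b,\ \dots,\qquad e_{-1}=U_2b,\quad e_{-2}=U_1U_2b,\ \dots$$
Then $(U_1+U_2)e_i=e_{i-1}+e_{i+1}$. Substitution shows that the minimizer of $F$ is
$$w^*=\sum_{i\in\mathbb Z}\rho^{|i|}e_i,\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\ge\frac12 .$$

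Fix an $N$-limited method and an integer $\ell$. Treat $b$ as the first broadcast. For the analysis only, add an epoch $N+1$ after the output, in which $e_1,\dots,e_{2\ell}$ and $e_{-1},\dots,e_{-2\ell}$ are broadcast in that order. Denote all broadcasts by $x_1,x_2,\dots$. For large $d$ there are at most $M=\lfloor2\nu d\rfloor$ of them.

**What the server learns.** Let $\mathcal K_j$ be the span of the vectors $x_s$ and $U_jx_s$ over the broadcasts so far. It is invariant under $U_j$. By induction over local steps, each list vector of type $j$ is a combination of these spanning vectors. Its coefficients and the client's record are determined by the server's history and the numbers $\langle x_s,U_jx_t\rangle$. Consequently:

(★) The server's history is determined by the numbers $\langle v,U_jx_s\rangle$, where $v$ is the vector of a move and $x_s$ was broadcast no later than that move.

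**Revealing the reflections.** Let $\mathcal G$ denote knowledge of all vectors $U_jx_s$ so far. It determines every move up to and including the next broadcast.

Suppose the next broadcast $x_s$ is not in $\mathcal K_j$. Let $y_{j,s}$ be its normalized component orthogonal to $\mathcal K_j$, and write
$$U_jy_{j,s}=\alpha_{j,s}\,y_{j,s}+\sqrt{1-\alpha_{j,s}^2}\;z_{j,s},$$
where $z_{j,s}$ is a unit vector orthogonal to $y_{j,s}$. If $x_s\in\mathcal K_j$, set all three quantities to zero. We reveal $j=1$ before $j=2$.

By invariance and induction, given $\mathcal G$, the restrictions of the $U_j$ to $\mathcal K_j^\perp$ are independent uniform reflections with the original trace. The trace is unchanged because each new invariant plane contributes zero. Hence, given the past and $\alpha_{j,s}$, a nonzero $z_{j,s}$ is uniform on the unit sphere of $(\mathcal K_j+\mathbb Ry_{j,s})^\perp$.

Let $Y_j$ and $Z_j$ have columns $y_{j,s}$ and $z_{j,s}$. Together their nonzero columns form an orthonormal basis of the final $\mathcal K_j$. Let $Z_j^{[p]}$ keep only the columns from epoch $p$. With $j'=3-j$, set
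$$B_j=Y_j^\top Z_{j'},$$
divided into blocks by epoch. Let $B_j^+$ keep the blocks whose row epoch is strictly earlier than their column epoch. Put $\xi=32\sqrt\nu$, so that $\xi\le1/64$.

**Lemma D.1.** *With high probability, for all $j$ and $s$,*
$$|\alpha_{j,s}|\le\xi,\qquad\|Z_1^\top Z_2\|\le\xi,\qquad\|B_j^+\|\le\xi,\qquad\|(Z_j^{[N+1]})^\top\hat w\|\le\xi\|\hat w\|.$$

*Proof.* Conditionally, a nonzero $\alpha_{j,s}$ has the law of a $2$-Lipschitz function on a sphere of dimension at least $d/2$, with mean $O(1/d)$. Concentration on the sphere and a union bound give the first claim.

Each column of $B_j^+$ lists the inner products of a new $z_{j',s}$ with orthonormal vectors that are already determined. By (1), Lemma B.1 applies to the transpose with $\lambda=4\nu$ and gives the bound $\xi/2$. The same argument applies to the inner products with $\hat w/\|\hat w\|$, which is determined before epoch $N+1$.

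Finally, split $Z_1^\top Z_2$ into two matrices according to which vector in each entry was revealed later. The same argument bounds each by $\xi/2$. ∎

The next lemma uses the rank budget. It says that, within an epoch, one type can explore very little of what the other has just found.

**Lemma D.2.** *With high probability, for every $p\le N$, the $(p,p)$ blocks of $B_1$ and $B_2$ have norm at most $1/8$.*

*Proof.* Let $\Sigma_0=\mathcal K_1+\mathcal K_2$ at the start of epoch $p$. Obtain $\Sigma_t$ from $\Sigma_{t-1}$ by adding the vector of the epoch's $t$-th move. Let $v_t$ be the resulting Gram–Schmidt vector, or zero if the space does not grow. Let $\Sigma$ be the final space. We first prove that, with high probability,
$$\|P_\Sigma Z_j^{[p]}\|\le1/32,\qquad j=1,2.\tag{4}$$

Take a basis of $\Sigma$ consisting of an orthonormal basis of $\Sigma_0$ and the $v_t$. Consider the matrix of inner products between these vectors and the columns of $Z_j^{[p]}$. Its two dimensions sum to at most $\theta d+5M\le2\theta d$. Split it into two parts.

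The first part keeps the entries whose basis vector was already present when the column was revealed. Those basis vectors are determined by $\mathcal G$ at that time. By (1) and Lemma B.1, applied column by column, this part has norm at most $8\sqrt{2\theta}=1/64$.

The second part has rows $Z_{(t)}^\top v_t$, where $Z_{(t)}$ keeps the columns of $Z_j^{[p]}$ revealed before move $t$. Here we use a different filtration. Let $\mathcal F_t$ be generated by $\mathcal G$ at the start of the epoch, the first $t$ moves, and the two matrices $P_{\Sigma_t}U_iP_{\Sigma_t}$, $i=1,2$. It has three properties.

1. By (★), $v_t$ is $\mathcal F_{t-1}$-measurable.
2. Given $\mathcal F_{t-1}$, the law of $(U_1,U_2)$ is invariant under conjugation by orthogonal maps $O$ that fix $\Sigma_{t-1}$ pointwise. Indeed, this holds for $\Sigma_0$ given the initial $\mathcal G$. Each later step passes to a subgroup and conditions on a statistic invariant under that subgroup.
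3. By Gram–Schmidt, the columns of $Z_{(t)}$ are combinations of vectors $x_s$ and $U_jx_s$, with $x_s\in\Sigma_{t-1}$ and $\mathcal F_{t-1}$-measurable coefficients. So conjugation by $O$ sends $Z_{(t)}$ to $OZ_{(t)}$. Also, $Z_{(t)}^\top v_t$ is $\mathcal F_t$-measurable.

It follows that the conditional law of $Z_{(t)}^\top v_t$ is unchanged if a nonzero $v_t$ is replaced by an independent uniform unit vector in $\Sigma_{t-1}^\perp$. Since $\|Z_{(t)}\|\le1$, inequality (1) and Lemma B.1 bound the second part by $1/64$. This proves (4).

Now take a unit vector $y\in\mathcal K_j$ at the end of epoch $p$. The space $\mathcal K_j$ is spanned by the broadcasts and the $z_{j,s}$. Hence $y=u+z$ with $u\in\Sigma$ and $z\in\operatorname{range}Z_j^{[p]}$. We have $P_{\Sigma^\perp}z=P_{\Sigma^\perp}y$, so (4) gives $\|z\|\le2$, and then $\|u\|\le3$. By (4) and Lemma D.1,
$$\|(Z_{j'}^{[p]})^\top y\|\le\frac3{32}+2\xi\le\frac18 .$$
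The columns of $Y_j$ from epoch $p$ lie in this $\mathcal K_j$, which proves the lemma. ∎

**Lemma D.3.** *Suppose $\ell\xi\le1$ and the conclusions of Lemmas D.1 and D.2 hold. Then*
$$|\langle e_i,e_l\rangle|\le6\ell\xi\qquad(i\ne l,\ \ |i|,|l|\le\ell),\tag{5}$$
$$|\langle\hat w,e_i\rangle|\le\big(16^N4^{-i}+6\ell\xi\big)\|\hat w\|\qquad(1\le i\le\ell).\tag{6}$$

*Proof.* Let $j(i)=1$ for odd $i$ and $j(i)=2$ for even $i$. Define $c_1=Y_1^\top b$ and $c_i=B_{j(i)}c_{i-1}$. These vectors have norm at most one.

On $\mathcal K_j$, the map $U_j$ is within $2\xi$ of the contraction $W_j=Z_jY_j^\top+Y_jZ_j^\top$. This can be checked on each invariant plane. Since $b$ is the first column of both $Y_1$ and $Y_2$, we have $Z_j^\top b=0$ and $W_1b=Z_1c_1$. Moreover, $\|W_jZ_{j'}-Z_jB_j\|\le\xi$. Induction gives
$$\|e_i-Z_{j(i)}c_i\|\le3i\xi\qquad(1\le i\le2\ell).\tag{7}$$

In particular $|\langle b,e_i\rangle|\le6\ell\xi$ for $1\le i\le2\ell$. Exchanging the types gives the same bound for $-2\ell\le i\le-1$. For $i\ne l$, cancelling repeated reflections gives $\langle e_i,e_l\rangle=\langle b,e_n\rangle$ for some $0<|n|\le|i|+|l|$. This proves (5).

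Define $c_i'$ like $c_i$, but with the block lower triangular matrices $B_j-B_j^+$, whose norms are at most $1+\xi$. For $i\le\ell$,
$$\|c_i-c_i'\|\le(1+\xi)^i-1\le2i\xi .$$
Let $a_i(p)$ be the norm of the part of $c_i'$ in epochs $1,\dots,p$. Triangularity and Lemma D.2 give
$$a_i(p)\le2a_{i-1}(p-1)+\tfrac18a_{i-1}(p)\qquad(1\le p\le N).$$
Since $a_i(0)=0$ and $a_1(p)\le1$, induction yields $a_i(p)\le16^p4^{-i}$.

The first $N$ epochs therefore contribute at most $(16^N4^{-i}+2i\xi)\|\hat w\|$ to $|\langle\hat w,Z_{j(i)}c_i\rangle|$. The last epoch contributes at most $\xi\|\hat w\|$. Together with (7), this proves (6). ∎

### D.1 Main result for the quadratic instance

**Theorem D.4.** *For $\kappa\ge9$ and $N\ge1$ there is $\nu>0$ such that, for every $N$-limited method, with high probability*
$$\|w^*\|^2\le\sqrt\kappa,\qquad F(0)-F^*\le\sqrt\kappa,\qquad F(\hat w)-F^*\ge\frac{\sqrt\kappa}{16}\,e^{-48N/\sqrt\kappa}.$$

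*Proof.* Work on the event of Lemma D.3. Write $o(1)$ for terms that become arbitrarily small when we choose first $\ell$ large and then $\nu$ small, depending only on $\kappa$ and $N$. Put
$$A=\frac1{1-\rho^2}=\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa},\qquad h=4N+4,\qquad t=\sum_{i=h}^{\ell}\rho^{i-h}e_i .$$
Then $\sqrt\kappa/4\le A\le4\sqrt\kappa/9$. The $e_i$ are unit vectors, so (5) gives
$$\|t\|^2=A+o(1),\qquad\langle t,w^*\rangle=\rho^hA+o(1),\qquad\|w^*\|^2=(1+\rho^2)A+o(1).$$
We may thus assume $A\le\|w^*\|^2\le2A$. Also,
$$F(0)-F^*=\tfrac12\sqrt\kappa\,\langle b,w^*\rangle=\tfrac12\sqrt\kappa+o(1).$$
The first two claims follow.

Suppose $\|\hat w\|\le2\|w^*\|$. Since $16^N4^{-h}=2^{-h}/16\le\rho^h/16$, inequality (6) gives
$$|\langle t,\hat w\rangle|\le2\sqrt{2A}\cdot\frac43\cdot\frac{\rho^h}{16}+o(1)\le\frac14\rho^hA+o(1).$$
Hence $\|\hat w-w^*\|\ge\frac34\rho^h\sqrt A-o(1)$. This also holds when $\|\hat w\|>2\|w^*\|$, because then $\|\hat w-w^*\|\ge\sqrt A$. Strong convexity gives
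$$F(\hat w)-F^*\ge\frac9{128}\sqrt\kappa\,\rho^{2h}-o(1)\ge\frac{\sqrt\kappa}{16}\rho^{2h}.$$
Finally, $\log(1/\rho)\le3/\sqrt\kappa$ and $2h\le16N$. ∎

## E Results for the PL and Nonconvex Settings

The instance starts from a double well in each of several hidden directions. We remove the unwanted critical points by small tilts. A client sees the next tilt only after it knows the preceding direction accurately.

Fix integers $J\ge2$ and $N\ge1$, and let $T=N+J$. Let $u_1,\dots,u_T$ be a uniformly random orthonormal frame. Put $a_i^2=(1-1/J)^{i-1}$, so that $\sum_{l\ge i}a_l^2\le Ja_i^2$. Write
$$x_i=\langle x,u_i\rangle,\qquad t_i=x_i/a_i,\qquad o_i=\sum_{l\le i}a_lu_l .$$
Let $P_i$ project onto $\operatorname{span}(u_1,\dots,u_i)$. Type $j$ *owns* the indices $I_j=\{i\le T:i\equiv j\bmod2\}$.

Let $s\le1/8$ be a small positive absolute constant, chosen below. Throughout, $C$ denotes absolute constants that do not depend on $s$. We use three scalar functions.

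- The cutoff $\chi$ is smooth and nonincreasing. It equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.
- The well is $V(t)=t^2/2-\phi(t)$, where $\phi(0)=0$ and $\phi'(t)=\min\{1,2(t-s)_+\}$. Thus $V'(t)$ equals $t$ for $t\le s$, equals $2s-t$ on $[s,s+\frac12]$, and equals $t-1$ afterwards. The minimum is $V(1)=s-\frac14\le-\frac18$.
- The tilt is $\omega(t)=s^2\omega_0(t/s)$. Here $\omega_0$ is a fixed smooth nonincreasing function. It is constant on $(-\infty,-2]$, vanishes on $[4,\infty)$, and satisfies $\omega_0'\le-2$ on $[-1,3]$.

Considering the ranges $t\le-s$, $-s\le t\le3s$ and $t\ge3s$ separately gives
$$V'(t)+g\,\omega'(t)\le-s\qquad\text{for }t\le\tfrac34,\ g\ge1.\tag{8}$$

Let $\beta=sa_T/\sqrt T$ and $r_{j,i}(x)=\big(\sum_{l\in I_j,\,l>i}(|x_l|-\beta)_+^2\big)^{1/2}$. Define the gates
$$\pi_i=\chi\Big(\frac{8\|P_{i-1}x-o_{i-1}\|}{a_i}\Big),\qquad\psi_i=\chi\Big(\frac{\|x-P_ix\|}{3a_i}\Big),\qquad\zeta_{j,i}=1-\chi\Big(\frac{2r_{j,i}}{a_i}\Big),$$
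and combine them as $g_{j,i}=\pi_i\,(\zeta_{j,i}+\mathbf 1_{i\in I_j}\psi_i)$. Let $\Lambda=C_0\sqrt J$ for a large absolute constant $C_0$. The local functions are
$$F_j(x)=\tfrac12\|x\|^2+2\chi(\|x\|/\Lambda)\,h_j(x),$$
$$h_j(x)=-\sum_{i\in I_j}a_i^2\phi(t_i)+\sum_{i=1}^Ta_i^2\,\omega(t_i)\,g_{j,i}(x).$$
The $i$-th tilt term vanishes outside the closed set
$$A_i=\{x:\ t_i\le\tfrac12,\ \ t_l\ge\tfrac34\text{ for all }l<i\}.$$
These sets are pairwise disjoint.

**Lemma E.1.** *There are absolute constants $L_0,C_1$ such that each $F_j$ is $L_0$-smooth, $F(0)-F^*\le J$, and $F-F^*\le C_1J\|\nabla F\|^2$ everywhere.*

*Proof. Smoothness.* Each gate is built from $\chi(\operatorname{dist}(x,\mathcal C)/a)$, with $\mathcal C$ closed and convex and $a$ comparable to $a_i$. Where the distance is at least $a$, its gradient is locally $C/a$-Lipschitz. So the gradient of each gate has norm at most $C/a_i$ and is $C/a_i^2$-Lipschitz.

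We have $|\omega|\le Cs^2$, $|\omega'|\le Cs$ and $|\omega''|\le C$. Locally, at most one tilt is nonzero. Hence $h_j$ is $C$-smooth, $\|\nabla h_j\|\le C\sqrt J$ and $|h_j(0)|\le Cs^2$. By the product rule, $\chi(\|x\|/\Lambda)h_j$ is $C$-smooth and has gradient of norm at most $C\sqrt J$, uniformly in $C_0\ge1$.

*The minimum.* Put
$$F_0(x)=\tfrac12\|x-P_Tx\|^2+\sum_ia_i^2V(t_i).$$
Since $\phi$ and the tilts are nonnegative, $F\ge F_0$. Equality holds at the minimizer $o_T$ of $F_0$. So $F^*=V(1)\sum_ia_i^2\ge-J/4$, and $F(0)-F^*\le J$ for small $s$.

*The PL inequality for $\|x\|\ge\Lambda$.* For large $C_0$ we have $\|\nabla F(x)\|\ge\|x\|/2$ and $F(x)-F^*\le\|x\|^2$. This suffices.

*The PL inequality for $\|x\|<\Lambda$.* If every $t_i\ge\frac34$, then $F-F^*=\frac12\|\nabla F\|^2$. Otherwise let $i$ be the first index with $t_i<\frac34$. Only tilt $i$ can be nonzero near $x$. With $g=\pi_i(\psi_i+\zeta_{1,i}+\zeta_{2,i})$, we have $\nabla F=v+a_i^2\omega(t_i)\nabla g$, where
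$$v=(x-P_Tx)+\sum_la_lV'(t_l)u_l+a_i\,g\,\omega'(t_i)u_i .$$
We claim that $\|v\|\ge sa_i$. There are three cases.

- If $g\ge1$, then (8) gives $\langle v,u_i\rangle\le-sa_i$.
- If $\pi_i<1$, then $\|P_{i-1}v\|=\|P_{i-1}x-o_{i-1}\|>a_i/8$.
- If $\pi_i=1$ and $g<1$, then $\|x-P_ix\|>3a_i$ and both $r_{j,i}<a_i$. Hence $\|P_Tx-P_ix\|\le\sqrt2a_i+\beta\sqrt T\le2a_i$, and so $\|v\|\ge\|x-P_Tx\|\ge a_i$.

The term $a_i^2\omega(t_i)\nabla g$ has norm at most $Cs^2a_i$. Fix $s$ small enough that $\|\nabla F\|\ge sa_i/2$.

For every $t$ we have $V(t)-V(1)\le\frac12V'(t)^2+1$. The $+1$ is unnecessary when $t\ge\frac34$. Since also $\|\nabla F-\nabla F_0\|\le Ca_i$,
$$F-F^*\le\tfrac12\|\nabla F_0\|^2+\sum_{l\ge i}a_l^2+Ca_i^2\le\|\nabla F\|^2+CJa_i^2\le C_1J\|\nabla F\|^2 .\qquad∎$$

### E.1 Main result for the PL instance

**Theorem E.2.** *For $J\ge2$ and $N\ge1$ there is $\nu>0$ such that, for every $N$-limited method, with high probability*
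$$F(\hat w)-F^*\ge\frac J{16}\,e^{-2N/J}.$$

*Proof.* Define $F_j^{[k]}$ by deleting all summands with $i>k$ from $h_j$, and all terms with $l>k$ from each $r_{j,i}$. This function depends only on $\|x\|$ and $x_1,\dots,x_k$. Its gradient is a combination of $x,u_1,\dots,u_k$, with coefficients determined by those numbers.

*An auxiliary run.* In epoch $p$, let the type that owns $p$ use $F_j^{[p]}$, and let the other type use $F_j^{[p-1]}$. Through epoch $p$, this run depends only on $u_1,\dots,u_p$.

Let $X_p$ be spanned by $u_1,\dots,u_{p-1}$ and all broadcasts through epoch $p$. During that epoch, the lists of the owning type lie in $X_p+\mathbb Ru_p$. The other lists lie in $X_p$. We claim that, for small $\nu$ and with high probability, for all $p\le N$,
$$\|P_{X_p}u_p\|\le\frac1{64},\qquad\|P_{X_p+\mathbb Ru_p}u_l\|<\frac\beta{2\Lambda}\quad(l>p),\tag{9}$$
and that
$$|\langle\hat w,u_l\rangle|\le\frac{\beta\|\hat w\|}{2\Lambda}\quad(l>N).\tag{10}$$

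Given $u_1,\dots,u_p$, each later $u_l$ is uniform on the unit sphere of their orthogonal complement. By (1) and Lemma B.1, its projection on a determined subspace of dimension at most $\nu d+N$ has norm at most $8\sqrt{2\nu}$ with high probability. For small $\nu$ this gives (10) and the second part of (9).

For the first part of (9), condition on $u_1,\dots,u_{p-1}$. Starting from their span, orthonormalize the earlier broadcasts and then the moves of epoch $p$. This gives vectors $v_t$ and growing spaces $\Sigma_t$. The server's history depends on $u_p$ only through its projection on the current $\Sigma_t$. Given that projection, the next vector $v_{t+1}$ is determined. Moreover, the law of $u_p$ is invariant under orthogonal maps that fix $\Sigma_t$ pointwise.

Hence (1) and Lemma B.1 apply to the numbers $\langle v_t,u_p\rangle$, with $\lambda=2\theta$. The projection of $u_p$ on the final space has norm at most $1/64$. That space contains $X_p$, which proves the claim.

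*The true run equals the auxiliary run.* Assume (9). Let $x$ be queried in epoch $p$ of the auxiliary run by type $j$, which uses the truncation $k\in\{p-1,p\}$ with $k\equiv j\bmod2$. We show that $F_j=F_j^{[k]}$ near $x$.

This is clear if $\|x\|>2\Lambda$. Otherwise (9) gives $|x_l|<\beta$ for all $l>p$. Every owned index $l>k$ satisfies $l\ge k+2>p$. So, near $x$, the deleted $\phi$-terms and the deleted terms of $r_{j,i}$ vanish, and $\zeta_{j,i}=0$ for $i>k$.

It remains to treat the terms $\omega(t_i)\pi_i\psi_i$ with owned $i\ge k+2$. If $i-1>p$, then $t_{i-1}<s$, so $x\notin A_i$. The only other case is $k=p-1$ and $i=p+1$, and then $x\in X_p$. If this term did not vanish near $x$, we would have
$$x_p\ge\tfrac34a_p\qquad\text{and}\qquad\|x-P_{p+1}x\|\le6a_p .$$
The vector $y=x-P_{p-1}x\in X_p$ would then satisfy
$$\|y\|\le x_p+\beta+6a_p<10x_p=10\langle y,u_p\rangle .$$
This contradicts the first part of (9). By induction over the queries, the two runs coincide.

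*The output.* If $\|\hat w\|>2\Lambda$, then $F(\hat w)-F^*\ge J$. Otherwise (10) gives $|t_l|\le s$ at $\hat w$ for every $l>N$, so $V(t_l)\ge0$. Since $F\ge F_0$,
$$F(\hat w)-F^*\ge\frac18\sum_{l=N+1}^{N+J}a_l^2\ge\frac J{16}\Big(1-\frac1J\Big)^N\ge\frac J{16}e^{-2N/J}.\qquad∎$$

## F Deferred Proofs

### F.1 Proof of Theorem 5.1

Divide the clients into two types, of sizes $m_1=\lceil m/2\rceil$ and $m_2=\lfloor m/2\rfloor$. Give type $j$ the function
$$w\mapsto\frac m{2m_j}\,\lambda_1F_j(\lambda_2w).$$
The weights $m/(2m_j)$ lie in $[\frac34,\frac32]$, and the average is $f(w)=\lambda_1F(\lambda_2w)$. The two scales let us prescribe the smoothness together with either the initial gap or the distance to the minimizer. A sketched method for these functions is also one for $F_1,F_2$, at the same cost.

In each class we find $N=\Omega(N_\epsilon)$ such that, with high probability, the instance belongs to the class and a given $N$-limited method fails on it.

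- **Strongly convex.** Use Theorem D.4 with $\kappa/2$ in place of $\kappa$. Scale the eigenvalue range to $[4\mu/3,2L/3]$ and the bound on the initial gap to $\Delta$. The error is at least $\frac\Delta{16}e^{-48N/\sqrt{\kappa/2}}$. This exceeds $\epsilon$ for some $N=\Omega(\sqrt\kappa\log(\Delta/\epsilon))$.
- **Convex.** Use Theorem D.4 with condition number $N^2$, $\lambda_1=2LD^2/(3N^3)$ and $\lambda_2=\sqrt N/D$. The local functions are $L$-smooth, the minimizer has norm at most $D$, and the error is $\Omega(LD^2/N^2)$.
- **PL.** Use Theorem E.2. Scale $L_0$ to $2L/3$ and the gap bound $J$ to $\Delta$. By Lemma E.1, the PL constant is at least $L/(3L_0C_1J)$. Take $J=\lfloor\kappa/(3L_0C_1)\rfloor$. The error is at least $\frac\Delta{16}e^{-2N/J}$, which exceeds $\epsilon$ for some $N=\Omega(\kappa\log(\Delta/\epsilon))$.
- **Nonconvex.** Use the same scaling with $J=N$. The PL inequality turns the error bound into $\|\nabla f(\hat w)\|^2=\Omega(L\Delta/N)$.

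Now take the method in the theorem. Stop it, with output $0$, just before its cost would reach $N\lfloor\theta d\rfloor$. The stopped method is $N$-limited for every seed. For $d\ge d_0$, Fubini's theorem gives a fixed instance in the class on which it fails with probability at least $0.9$.

The original method succeeds on this instance with probability at least $0.5$. Therefore $\Pr(K\ge N\lfloor\theta d\rfloor)\ge0.4$, and $\mathbb EK=\Omega(dN_\epsilon)$. ∎

### F.2 Proof of Corollary 5.2

By Theorem 3.1, the scheme is a shared sketch. Suppose $R<c(d/k)N_\epsilon$. Then the method broadcasts at most $(m+1)R\le\nu d$ vectors, and $\mathbb EK\le Rk<cdN_\epsilon$. This contradicts Theorem 5.1.

For the upper bound, one round gives the server $S\nabla f(w)$. The step $w^+=w-S\nabla f(w)/((q+1)L)$ satisfies
$$\mathbb Ef(w^+)\le f(w)-\frac{\|\nabla f(w)\|^2}{2(q+1)L}.$$
Summing this inequality and returning a random iterate gives the nonconvex bound. Combining it with the PL inequality gives the PL bound.

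For the remaining classes we use accelerated compressed gradient descent [11]. From independent unbiased estimates of $\nabla f$ with relative variance $q$, it reaches expected error $\epsilon$ in $O((q+1)\sqrt{LD^2/\epsilon})$ steps for convex $f$. For strongly convex $f$ it needs $O((q+1)\sqrt\kappa\log(\Delta/\epsilon))$ steps. In all four cases, Markov's inequality converts expected accuracy $\epsilon/2$ into success probability $1/2$. ∎

## References

[1] F. Haddadpour, M. M. Kamani, A. Mokhtari, M. Mahdavi. Federated learning with compression: unified analysis and sharp guarantees. arXiv:2007.01154.

[2] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665.

[3] Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.

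[4] Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? arXiv:2305.16297.

[5] X. Huang, P. Li, X. Li. Stochastic controlled averaging for federated learning with communication compression. arXiv:2308.08165.

[6] S. U. Stich. On communication compression for distributed optimization on heterogeneous data. arXiv:2009.02388.

[7] S. Horváth, D. Kovalev, K. Mishchenko, S. Stich, P. Richtárik. Stochastic distributed learning with gradient quantization and variance reduction. arXiv:1904.05115.

[8] D. Rothchild et al. FetchSGD: communication-efficient federated learning with sketching. arXiv:2007.07682.

[9] T. Vogels, S. P. Karimireddy, M. Jaggi. PowerSGD: practical low-rank gradient compression for distributed optimization. NeurIPS, 2019.

[10] P. Yue et al. CORE: common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307.

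[11] Z. Li, D. Kovalev, X. Qian, P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. ICML, 2020.

[12] D. H. Hyers. On the stability of the linear functional equation. Proc. Natl. Acad. Sci. USA 27, 1941.

[13] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[14] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[15] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[16] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[17] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.

[18] Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.

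[19] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550.

[20] Z. Song, Y. Wang, Z. Yu, L. Zhang. Sketching for first order method: efficient algorithm for low-bandwidth channel and vulnerability. ICML, 2023.
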